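# How Many Data Records Are Needed to Learn an Unstable Linear Plant in the Gap Metric?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sznaier and Bozdag showed that model agnostic controller optimization can destroy internal stability. They asked for a way to learn stabilizing controllers from finite time domain records, based on the gap metric. We give such a method for strictly causal, discrete time, linear time invariant plants. The only prior information is that some controller achieves closed loop gain $\gamma$ with time constant $T$. The plant may be unstable, non-minimum phase and of any order, and no stabilizing controller is supplied.

With $d$ inputs and outputs and bounded noise, the method uses $O(d\log(T\log(10\gamma/\varepsilon)))$ records started from rest. Its cost (energy plus duration) is polynomial in $d,T,\gamma,1/\varepsilon$. It returns a model within gap $\varepsilon$ of the plant and an internally stabilizing controller.

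We also determine the price of using fewer records. For fixed $d$ and $\operatorname{polylog}T\le\gamma\le e^T$, the least cost $E^*$ of learning to stabilize from $R$ records satisfies
$$\log E^*\asymp \log T+\log\gamma+\frac{\log T\,\log\gamma}{R}.$$
The lower bound holds for randomized learners under Gaussian noise. In this range, $\Theta(\log\min\{T,\gamma\})$ records are therefore necessary and sufficient for polynomial cost.

## I. Introduction

Learning a controller directly from experiments is hardest when the plant is unstable. Open loop experiments diverge, and closed loop experiments seem to require the controller that is being sought. Sznaier and Bozdag [1] added a further warning: a controller that optimizes an observed tracking error may do so by cancelling an unstable pole.

They examined three remedies and found a drawback in each. Training with noise loses performance. Prestabilization needs a stabilizing controller, and is restricted when the plant is not minimum phase. Learning coprime factors in the gap metric [2] needs frequency response data. They closed by calling for a gap based method that works from finite time domain records.

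This paper gives such a method for linear time invariant (LTI) plants. It also answers the quantitative question behind the request: how many records are needed, and how large must the signals become? The number of records matters because each one requires returning an unstable system to rest by outside means.

Theorem 1 is the constructive result. It assumes bounded noise and known bounds $\gamma$ and $T$ on an achievable closed loop gain and time constant. The learner measures all four closed loop responses on a short horizon, solves a convex program, and doubles the horizon. It ends with a gap accurate model and an internally stabilizing controller. For any prescribed convex Lipschitz index, that controller is nearly as good as the best one with gain $\gamma$ and time constant $T$.

Theorem 2 is the converse. For a fixed number of channels and $\operatorname{polylog}T\le\gamma\le e^T$, it shows that the method's tradeoff between records and cost is optimal up to constant factors in the exponent, even among randomized learners.

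**Earlier work.** For fully observed systems on one trajectory, Chen and Hazan [3] proved upper and lower bounds exponential in the system size. Their lower bound uses as many inputs as states. Hu, Wierman and Qu [4] reduced the cost when there are few unstable modes.

For output feedback, Zhang, Nakahira and Qu [5] use open loop records, whose number grows at least linearly with their length, and assume a small gain condition on the stable part. Sun and Jadbabaie [6] search a finite list of controllers, with a transient bound exponential in its length. Discounting methods learn stabilizing state feedback [7] or static output feedback [8]. Guerrero, Sandberg and Rojas [9] estimate the $\nu$-gap between two plants from time domain experiments. The exponential lower bounds of [3], [10] are consistent with Theorem 1, whose bound depends on $\gamma$ and on the number of channels. We know of no published result that determines the tradeoff between records and signal size.

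Several ingredients are borrowed:

- Viewing a closed loop as a projection is standard in gap theory [11].
- Alternating cautious experiments with redesign goes back to the "windsurfer" approach [12].
- Geometrically growing probes appear in [3].
- Correcting an approximate idempotent by a square root, and doubling the precision of a power series, are classical algebraic devices.
- Lemma 4 is an instance of parity interlacing [13].

Section II sets up the problem. Section III presents the learner, and Section IV proves the lower bound. Section V lists open questions. The Appendix states the classical results that we use.

## II. Notation and Definitions

Signals and causal LTI systems are formal power series in the delay $\zeta=z^{-1}$. Plants and controllers have real coefficients. We write $F_{<\ell}$ for the sum of the first $\ell$ terms of $F$. Logarithms are natural, and $c,C$ denote positive absolute constants.

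Put $\|F\|_{[\sigma]}=\sup_{|\zeta|<\sigma}\|F(\zeta)\|$, and let $\|F\|_\infty=\|F\|_{[1]}$ be the $\mathcal H_\infty$ norm. Let $\|F\|_\ell$ be the spectral norm of the lower triangular block Toeplitz matrix formed from the first $\ell$ coefficients of $F$. This is the energy gain on horizon $\ell$. It is submultiplicative, nondecreasing in $\ell$, and at most $\|F\|_\infty$.

By the Carathéodory–Fejér theorem, every $F$ has an *extension* $\bar F$ from horizon $\ell$ with
$$\bar F\equiv F \pmod{\zeta^\ell},\qquad \|\bar F\|_\infty=\|F\|_\ell. \tag{1}$$
For $0<\sigma\le1$ we also have (see the Appendix)
$$\sigma^\ell\|F\|_\ell\le\|F\|_{[\sigma]}\le\|F\|_\ell+2\sigma^\ell\|F\|_\infty. \tag{2}$$

A *plant* is an $n_y\times n_u$ series $P$ with $P(0)=0$, and $d=n_y+n_u$. Its graph is $\mathcal G(P)=\{(Pu;u)\}$. With actuator noise $w$ and sensor noise $v$, the measured output is $y=P(u+w)+v$. Writing $x=(y;u)$ and $\xi=(v;-w)$, this reads
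$$x-\xi\in\mathcal G(P). \tag{3}$$

A *controller* is any $n_u\times n_y$ series $K$. The four closed loop maps form the matrix
$$\Phi(P,K)=\begin{bmatrix}P\\ I\end{bmatrix}(I-KP)^{-1}\begin{bmatrix}-K& I\end{bmatrix}.$$
It is the unique series that fixes $(P;I)$ and annihilates $(I;K)$. In particular, it is an idempotent with range $\mathcal G(P)$. The law $u=r_u+K(y-r_y)$, with reference $r=(r_y;r_u)$, produces
$$x=\Phi r+(I-\Phi)\xi. \tag{4}$$

The controller is *internally stabilizing* if $\|\Phi\|_\infty<\infty$. Its gap stability margin is then $1/\|\Phi\|_\infty$.

The gap $\delta(P,\hat P)$ is the largest distance from a unit vector in the $\ell^2$ graph of either plant to the $\ell^2$ graph of the other. If $\Phi$ and $\hat\Phi$ are stable closed loops of $P$ and $\hat P$, it follows that
$$\delta(P,\hat P)\le\max\{\|(I-\hat\Phi)\Phi\|_\infty,\ \|(I-\Phi)\hat\Phi\|_\infty\}. \tag{5}$$

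**Definition 1.** Let $T\ge1$, $\gamma\ge2$ and $\rho=e^{1/T}$. A controller is *admissible* for $P$ if $\|\Phi(P,K)\|_{[\rho]}\le\gamma$. The class $\mathcal P(T,\gamma)$ consists of the plants that have an admissible controller.

Every strictly proper rational plant belongs to one of these classes.

**Definition 2.** A *learner* knows $n_y,n_u,T,\gamma$ and collects at most $R$ *records*, each starting from rest and obeying (3). At each step it observes $y_t$, chooses $u_t$, and decides whether to end the record. Its decisions may depend in any way on all past data and, if it is randomized, on its own coins. Its *cost* is $\sum(1+|x_t|^2)$, summed over all samples of all records.

**Rescaling.** In the proofs of Theorems 1 and 2 and their lemmas, we replace every series $f(\zeta)$ by $f(\rho\zeta)$. The learner can do this by multiplying sample $t$ by $\rho^t$. Relations (3) and (4) are preserved. Admissibility becomes $\|\Phi\|_\infty\le\gamma$, and the original unit disk becomes $|\zeta|<1/\rho$.

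## III. Learning from Few Records

Let $\mathcal J$ be a convex performance index on stable $d\times d$ series that is 1-Lipschitz in the $\mathcal H_\infty$ norm. One example is $\|\Phi\|_\infty$. Another is the tracking error of [1], namely $\|(I-\Phi)_{11}r_y\|_{\ell^2}$ for a reference of unit energy. The index is always evaluated in the original coordinates.

Given $0<\varepsilon\le1$, put $\kappa=10\gamma$ and $\eta=\varepsilon\kappa^{-6}$. Let $L$ be the least power of two with $L\ge2T\log(\kappa^2/\eta)$, and let $m=d\log_2L$.

**Theorem 1.** *For every $R\ge1$ there is a deterministic learner with the following property. For every $P\in\mathcal P(T,\gamma)$ and all noise with entries in $[-1,1]$, it uses at most $R$ records and returns a model $\hat P$ and a controller $K$ such that:*

*(i) $\delta(P,\hat P)\le\varepsilon$;*

*(ii) $K$ is internally stabilizing, with $\|\Phi(P,K)\|_{[\sqrt\rho]}\le\gamma+\varepsilon$;*

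*(iii) $\mathcal J(\Phi(P,K))\le\mathcal J(\Phi(P,K_1))+\varepsilon$ for every admissible $K_1$;*

*(iv) the cost is at most $T^3(d\gamma/\varepsilon)^{C\lceil m/R\rceil}$.*

In particular, $m$ records give polynomial cost.

For the proof, rescale and fix an admissible closed loop $\Phi_0$ of $P$. The learner does not know $\Phi_0$. In any of our norms, define
$$\Delta(F)=\max\{\|(I-F)\Phi_0\|,\ \|(I-\Phi_0)F\|\}.$$
We write $\Delta_\ell$ when the norm is $\|\cdot\|_\ell$. By (5), this is a finite horizon analogue of a bound on the gap.

### A. From an approximate closed loop to an exact one

Call a $d\times d$ series $F$ *normalized* if $F(0)=\begin{bmatrix}0&0\\ *&I\end{bmatrix}$. Then $D=4(F-F^2)$ vanishes at $0$, so we may define
$$\Pi=\tfrac12I+(F-\tfrac12I)(I-D)^{-1/2},\qquad \hat P=\Pi_{12}\Pi_{22}^{-1},\qquad K=-\Pi_{22}^{-1}\Pi_{21}. \tag{6}$$

**Lemma 1.** *If $F$ is normalized, then $\Pi=\Phi(\hat P,K)$ and*
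$$\Phi(P,K)=(I-D')^{-1}\Phi_0\Pi,\qquad D'=\Phi_0(I-\Pi)\Phi_0. \tag{7}$$
*Suppose also that $\|F\|\le2\gamma$ and $\Delta(F)\le2\eta$, in a norm $\|\cdot\|_\ell$ or $\|\cdot\|_{[\sigma]}$ with $\sigma\le1$. Then, in that norm,*
$$\|D\|,\|D'\|\le\tfrac12,\qquad\Delta(\Pi)\le\kappa^3\eta,\qquad\|\Phi(P,K)-F\|\le\kappa^5\eta.$$

*Proof.* Since $(2F-I)^2=I-D$, we have $\Pi^2=\Pi$. Also $\Pi(0)=F(0)$.

The series $V=\Pi(I;K)$ has zero lower block and satisfies $\Pi V=V$. Its upper block thus satisfies $V_1=\Pi_{11}V_1$, and it vanishes because $\Pi_{11}(0)=0$. Moreover, $\Pi$ fixes $(\hat P;I)=\Pi(0;\Pi_{22}^{-1})$. Hence $\Pi=\Phi(\hat P,K)$.

Next, $D'(0)=0$ and $\Phi_0\Pi(P;I)=(I-D')(P;I)$. So the right side of (7) fixes $(P;I)$ and annihilates $(I;K)$, which proves (7).

For the estimates, use
$$F-F^2=(I-F)\Phi_0F+(I-F)(I-\Phi_0)F$$
to get $\|D\|\le4\kappa\eta\le\frac12$. The binomial series gives $\|(I-D)^{-1/2}-I\|\le\|D\|$. Therefore
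$$\|\Pi-F\|\le\kappa^2\eta,\qquad\Delta(\Pi)\le\kappa^3\eta/5,\qquad\|D'\|\le\kappa^4\eta/50.$$
Since $\|\Phi_0\Pi-\Pi\|\le\Delta(\Pi)$, we have $\|\Phi_0\Pi\|\le3\gamma$. Now (7) yields
$$\|\Phi(P,K)-F\|\le6\gamma\|D'\|+\Delta(\Pi)+\|\Pi-F\|\le\kappa^5\eta.\qquad\blacksquare$$

### B. Doubling the horizon

Dynamics that have not been seen by time $\ell$ can pass around the loop only once before time $2\ell$. This makes it safe to double the horizon.

**Lemma 2.** *Let $F$ be normalized, with $\|F\|_\infty\le2\gamma$ and $\Delta_\ell(F)\le2\eta$. Let $K$ be given by (6), and put $\Phi=\Phi(P,K)$. Then $\|\Phi\|_{2\ell}\le\kappa^9$ and $\|I-\Phi\|_{2\ell}\le\kappa^9$.*

*Proof.* Suppose $\|G\|_\ell\le\frac12$. On horizon $2\ell$, the Toeplitz matrix of $G$ has the form $\begin{bmatrix}G_0&0\\G_1&G_0\end{bmatrix}$ with $\|G_0\|\le\frac12$. Thus $\|G^k\|_{2\ell}\le2^{-k}+k2^{1-k}\|G\|_{2\ell}$, and
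$$\sum_{k\ge0}\|G^k\|_{2\ell}\le2+4\|G\|_{2\ell}. \tag{8}$$
By Lemma 1, this applies to both $D$ and $D'$.

We have $\|D\|_{2\ell}\le20\gamma^2$, and the coefficients of $(1-t)^{-1/2}$ lie in $[0,1]$. So (8) gives $\|(I-D)^{-1/2}\|_{2\ell}\le\kappa^2$. Hence $\|\Pi\|_{2\ell}$ and $\|I-\Pi\|_{2\ell}$ are at most $\kappa^3/2$, and $\|D'\|_{2\ell}\le\kappa^5/200$. Applying (8) in (7) gives $\|\Phi\|_{2\ell}\le\kappa^9/800$. $\blacksquare$

### C. Starting an experiment without a reset

**Lemma 3.** *Suppose (3) holds, with $\|\xi\|_\infty\le V$ and $\|x\|_t\le V$. Let $\bar x$ be an extension of $x$ from horizon $t$, and put $x'=\zeta^{-t}(x-\bar x)$. Then $x'-\xi'\in\mathcal G(P)$ for some $\xi'$ with $\|\xi'\|_\infty\le3\gamma V$.*

*Proof.* Take $\xi'=(I-\Phi_0)x'$, so that $x'-\xi'=\Phi_0x'\in\mathcal G(P)$. By (3), $(I-\Phi_0)x=(I-\Phi_0)\xi$. Hence $\zeta^t\xi'=(I-\Phi_0)(\xi-\bar x)$, which has norm at most $2(1+\gamma)V\le3\gamma V$. $\blacksquare$

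The learner can compute $\bar x$ at time $t$. From then on it can observe the output part of $x'$ and choose its input part. So $x'$ serves as a new record started from rest, with larger noise.

### D. The learner

Start with $\ell=1$ and $F=\operatorname{diag}(0,I)$. While $\ell<L$, perform the following steps.

1. Form $K$ from $F$ by (6).

2. For $i=1,\dots,d$, run $K$ for $2\ell$ steps with the impulse reference $r=\alpha e_i$. Here $\alpha=d\kappa^{21}\nu/\eta$, where $\nu$ is a known bound on the $\mathcal H_\infty$ norm of the noise in that experiment. Let $Z$ have the responses $x/\alpha$ as its columns, and then replace $Z(0)$ by $F(0)$.

3. Choose a new $F$, together with a series $Q$, such that
$$F\equiv Z+ZQ(I-Z)\pmod{\zeta^{2\ell}},\qquad\|Q\|_{2\ell}\le\gamma,\qquad\|F\|_\infty\le\gamma+\eta. \tag{9}$$
On the last pass, choose $F$ so that $\mathcal J(F)$ is within $\eta$ of its infimum over (9). Double $\ell$.

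Finally, return the pair $\hat P,K$ that (6) assigns to the last $F$.

By (1), feasibility of (9) amounts to two linear matrix inequalities in the first $2\ell$ coefficients of $Q$. There are $m$ experiments in all. We place at most $k=\lceil m/R\rceil$ consecutive experiments in each record and join them by Lemma 3.

*Proof of Theorem 1.* We show by induction that $F$ is normalized, $\|F\|_\infty\le\gamma+\eta$, and $\Delta_\ell(F)\le\eta$. Initially $\Delta_1(F)=0$.

**Induction step.** Let $\Phi=\Phi(P,K)$ in a given pass. By (4) and Lemma 2, each measured column has error at most $\kappa^9\nu/\alpha$ in $\|\cdot\|_{2\ell}$. Since $\Phi(0)=F(0)$, replacing the constant term at most doubles the error. Thus $\|Z-\Phi\|_{2\ell}\le2\eta\kappa^{-12}$.

For $\|Q\|_{2\ell}\le\gamma$, put $F_Q=\Phi+\Phi Q(I-\Phi)$. Lemma 2 gives
$$\|Z+ZQ(I-Z)-F_Q\|_{2\ell}\le\big(1+\gamma(2\kappa^9+1)\big)\|Z-\Phi\|_{2\ell}\le\eta/\kappa^2. \tag{10}$$
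The series $F_Q$ fixes $\mathcal G(P)$ and maps into it, so $\Delta_{2\ell}(F_Q)=0$. Hence every solution of (9) has $\Delta_{2\ell}(F)\le\eta$. It is normalized because $Z$ is.

It remains to check feasibility. Let $\Phi_1$ be any admissible closed loop of $P$. It has the same range as $\Phi$, so $\Phi\Phi_1=\Phi_1$ and $\Phi_1\Phi=\Phi$. The choice $Q=\Phi_1$ therefore gives $F_Q=\Phi_1$. Extending the difference in (10) by (1), we obtain a solution of (9) with
$$\|F-\Phi_1\|_\infty\le\eta. \tag{11}$$

**Passage to infinite horizon.** Take the final $F$ and $\sigma=\rho^{-1/2}$, so that $\sigma^L\le\eta/\kappa^2$. Both products in $\Delta(F)$ have $\mathcal H_\infty$ norm at most $3\gamma^2$. By (2), $\Delta(F)\le2\eta$ in the norm $\|\cdot\|_{[\sigma]}$.

Lemma 1 now applies on $|\zeta|<\sigma$, which contains the original unit disk. Together with (5), it gives (i) and (ii). By (11) and the last choice of $F$,
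$$\mathcal J(\Phi(P,K))\le\mathcal J(F)+\kappa^5\eta\le\mathcal J(\Phi_1)+(2+\kappa^5)\eta,$$
which gives (iii).

**Cost.** A record has at most $kL$ samples. Its rescaled noise, continued by zero, has $\mathcal H_\infty$ norm at most $\nu_1=dkL\rho^{kL}$. By (4) and Lemma 2, an experiment with noise bound $\nu$ has a response with $\|x\|_{2\ell}\le\Gamma\nu$, where $\Gamma=2d\kappa^{30}/\eta$.

Put $V_i=(\kappa\Gamma)^i\nu_1$. Suppose $V_i$ bounds the Toeplitz norm of the record after $i$ experiments, as it does for $i=1$. Lemma 3 lets the next experiment use $\nu=3\gamma V_i$. The norm afterwards is at most $V_i+3\gamma\Gamma V_i\le V_{i+1}$.

So each record has energy at most $V_k^2$, and undoing the rescaling only decreases it. There are at most $2dL$ samples in total, so the cost is at most $2dL+mV_k^2$. Finally, $L<4T\log(\kappa^2/\eta)$ and $\rho^L\le(\kappa^2/\eta)^4$. This gives (iv). $\blacksquare$

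**Remark 1.** The returned $K$ need not be rational. However, $\Pi$ is analytic beyond the original unit disk, so its kernel has an analytic frame there [14, Ch. II, §4.2]. Truncating this frame gives rational controllers whose closed loops converge to $\Phi(P,K)$ in $\mathcal H_\infty$.

## IV. Limitations of Every Learner

**Theorem 2.** *There are absolute constants $c,C_0>0$ with the following property. Let $T\ge1$, $\gamma\ge(C_0\log2T)^{C_0}$ and $R\ge1$. Let the noise entries be independent, and either all standard Gaussian or all uniform on $[-1,1]$.*

*Suppose a randomized learner uses at most $R$ records. Suppose that, for every rational $P\in\mathcal P(T,\gamma)$, with probability at least $2/3$ it has cost at most $E$ and returns an internally stabilizing LTI controller. Then*
$$\log E\ge c\Big(\log T+\log\gamma+\frac{\log T\,\log\gamma}{R}\Big).$$

It suffices to treat one input and one output. Indeed, if $K$ stabilizes $\operatorname{diag}(P,0)$, then $K_{11}$ stabilizes $P$.

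The proof hides unstable poles behind geometrically increasing delays. By the time a pole becomes visible, the learner has already excited it. Cancelling that excitation requires a much larger input, which in turn excites the next hidden poles. Two difficulties arise. The poles must be placed before the learner tosses its coins, and they must be sparse enough to keep the plant in $\mathcal P(T,\gamma)$.

We work in rescaled coordinates. We write $\beta_\alpha(\zeta)=(\zeta-\alpha)/(1-\bar\alpha\zeta)$, and $u^\circ=u+w$ for the true plant input.

### A. Two lemmas and a first bound

**Lemma 4.** *Let $P_\pm=P_0\pm G$ be real rational plants. Suppose that $G$ has a pole at $p\in(0,1/\rho)$ and none in $[0,p)$, and that $P_0$ has no pole at $p$. Then no controller internally stabilizes both plants.*

*Proof.* Suppose $K$ does, and put $S_\pm=1/(1-P_\pm K)$. The functions
$$\chi=S_+/S_-=1+2GKS_+,\qquad 1/\chi=1-2GKS_-$$
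are analytic on $[0,p)$. So $\chi$ is real and has no zero there, and $\chi(0)=1$.

Analyticity of $P_+S_+$ and $P_+KS_+$ forces $S_+(p)=(KS_+)(p)=0$. Since $P_+KS_+=S_+-1$, we get $GKS_+\to-1$ at $p$. Hence $\chi\to-1$, a contradiction. $\blacksquare$

For a nonzero polynomial $U$ and a finite set $\mathcal Z$ on the circle $|\zeta|=\sigma$, define the *loss* of $U$ on $\mathcal Z$ as
$$\log\big(\|U\|_{[\sigma]}/\max_{\mathcal Z}|U|\big)\ge0.$$

**Lemma 5.** *Let $\mathcal Z$ be a uniformly rotated regular $n$-gon on $|\zeta|=\sigma$, with $n\ge4$. The expected loss of a fixed $U$ on $\mathcal Z$ is at most*
$$11\log\frac{\|U\|_{[\sigma]}}{\|U\|_{[\sigma e^{-1/n}]}}\le\frac{11\deg U}{n}.$$

*Proof.* Normalize so that $\sigma=1$ and $\|U\|_\infty=1$. Let $\zeta_0$ maximize $|U|$ on $|\zeta|=e^{-1/n}$. The function $-\log|U|$ is nonnegative and superharmonic in the disk. So the Poisson integral of its boundary values at $\zeta_0$ is at most $-\log|U(\zeta_0)|$.

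On the arc $|\theta-\arg\zeta_0|\le\pi/n$, the Poisson kernel is at least $n^2(1-e^{-2/n})/(1+\pi^2)\ge n/11$. The mean of $-\log|U|$ on this arc is thus at most $-11\log|U(\zeta_0)|$. One vertex of $\mathcal Z$ is uniformly distributed on the arc, which proves the first bound. The second follows from the maximum principle for $\zeta^{-\deg U}U$ outside the smaller circle. $\blacksquare$

We first show that
$$E\ge\max\{T,\gamma/300\}. \tag{12}$$
Take $\ell=\lfloor T\rfloor$, $p=e^{-2/\ell}$, $N=\pm\sqrt\gamma\,\zeta^\ell$, $M=\beta_p$ and $P=N/M$. Whenever $XN+YM=1$, the controller $-X/Y$ has closed loop
$$\Phi_0=\begin{bmatrix}N\\M\end{bmatrix}\begin{bmatrix}X&Y\end{bmatrix}. \tag{13}$$
The choice $X=\pm e^2/\sqrt\gamma$ and $Y=(1-(\zeta/p)^\ell)/M$ shows that both plants lie in $\mathcal P(T,\gamma)$.

Choose the sign uniformly at random. It has no effect until some record includes sample $\ell$. By Lemma 4, the learner succeeds without such a record with probability at most $1/2$. So with probability at least $1/6$ it takes such a record at cost at most $E$. This gives $E\ge T$.

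In the first such record, the unscaled $y_\ell$ contains $w_0$ with a coefficient of modulus at least $\sqrt\gamma/e$. This $w_0$ is independent of all earlier observations and has density at most $1/2$. Hence $e\sqrt{E/\gamma}\ge1/6$, which proves (12).

### B. A random plant

By (12), we may assume $R\le c_1\log\min\{T,\gamma\}$ for a small constant $c_1$. Set
$$h=10^5,\qquad A=\lfloor c_0\log\gamma\rfloor,\qquad g=e^{hA},\qquad\omega=\Big\lfloor\frac{\log T}{R}\Big\rfloor,$$
$$\Lambda=\min\{A,\lfloor c_0\omega\rfloor\},\qquad H=\Big\lfloor\frac{2c_0\log T}{\Lambda}\Big\rfloor.$$
The constant $c_0\le1/10$ is fixed in Lemma 6. We then take $c_1$ small, and finally $C_0$ large. This makes $\omega$, $\Lambda$ and $\gamma$ larger than any prescribed absolute constant, and it ensures that
$$\begin{gathered}4^\Lambda\ge\omega^8,\qquad\max\{\log T,\,6\log\gamma\}\le A\omega,\qquad\log(AT)\le g^{1/8},\\ H\ge2R,\qquad c_0\log T\le H\Lambda\le\log T,\qquad4^{2H\Lambda+1}\le T.\end{gathered} \tag{14}$$

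For each *scale* $j\ge1$, put
$$n_j=4^j,\qquad\ell_j=An_j,\qquad\sigma_j=e^{-h/n_j},$$
so that $\sigma_j^{\ell_j}=1/g$. Divide the first $2H\Lambda$ scales into $H$ *epochs* of length $2\Lambda$, and label each epoch by its first scale $a$. The *active* scales of epoch $a$ are those with $a+\Lambda\le j<a+2\Lambda$. Put $j_*=2H\Lambda+1$.

Draw independent uniform phases $\psi_a$ for the epochs and $\phi_j$ for the active scales. Define windows and polygons by
$$\Omega_a=\{\zeta:|\arg(e^{-i\psi_a}\zeta^{n_a})|\le1/\omega\},\qquad\mathcal Z_j=\{\zeta:\zeta^{n_j}=e^{-h+i\phi_j}\}.$$
For $j$ active in epoch $a$, let $b_j$ be a real Blaschke product whose zeros are the points of $\mathcal Z_j\cap\Omega_a$ together with their conjugates. Let $b_{j_*}=\pm\beta_{\sigma_{j_*}}$, with an independent uniform sign. The plant is
$$P=\sum_j\frac{\zeta^{\ell_j}}{b_j}=\frac NM,\qquad M=\prod_jb_j, \tag{15}$$
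where $j$ runs over the active scales and $j_*$.

**Lemma 6.** *For a small enough absolute constant $c_0$, every realization of (15) has an admissible closed loop of the form (13).*

*Proof.* Fix $\zeta$ with $|\zeta|=e^{-s}<1$. Each $b_j$ divides a product $\beta_\alpha(\zeta^{n_j})\beta_{\bar\alpha}(\zeta^{n_j})$ with $|\alpha|=e^{-h}$. We use the identity
$$1-|\beta_\alpha(t)|^2=\frac{(1-|\alpha|^2)(1-|t|^2)}{|1-\bar\alpha t|^2} \tag{16}$$
and the following three estimates.

(a) If $n_js\notin(h/2,2h)$, then $\big||\zeta|^{n_j}-e^{-h}\big|\ge e^{-h}/2$. Hence $|b_j(\zeta)|\ge e^{-3h}$. At most one scale violates this condition; call it *exceptional*.

(b) If $n_js\le1$, both factors of the product have modulus at least $1/3$. Then (16) gives $|b_j(\zeta)|\ge e^{-Cn_js}$.

(c) Suppose $j$ is active in epoch $a$ and $n_as\ge1$. The set $\mathcal Z_j\cap\Omega_a$ is a union of at most $n_j/(\omega n_a)$ regular $n_a$-gons. Up to a unimodular constant, $b_j$ is therefore a product of at most $2n_j/(\omega n_a)$ factors $\beta_\alpha(\zeta^{n_a})$, now with $|\alpha|=e^{-hn_a/n_j}$. By (16) and $|\zeta^{n_a}|\le1/e$, each has modulus at least $e^{-5hn_a/n_j}$. Hence $|b_j(\zeta)|\ge e^{-10h/\omega}$.

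The factors covered by (b) have product at least $e^{-C}\ge g^{-1}$ in modulus. Those covered by (c) have product at least $g^{-10}$, because $H\Lambda\le A\omega$. Every other active scale satisfies $1<n_js<4^{2\Lambda}$, so there are at most $2\Lambda$ of them. Applying (a) to these and to $j_*$, we find that the product of all non-exceptional factors has modulus at least $g^{-20}$.

If no scale is exceptional, this bounds $|M(\zeta)|$. If $j$ is exceptional, then $|\zeta|^{\ell_j}\ge g^{-2}$. Since (15) has at most $g$ terms,
$$|N(\zeta)|\ge g^{-22}-g|b_j(\zeta)|,\qquad|M(\zeta)|\ge g^{-20}|b_j(\zeta)|.$$
In all cases $\max\{|N|,|M|\}\ge g^{-44}$, while $|N|,|M|\le g$.

The corona theorem now gives real $X,Y$ with $XN+YM=1$ for which (13) has norm at most $g^C$. The exponent $C$ does not depend on $c_0$. Taking $c_0\le1/(hC)$ makes this norm at most $\gamma$. $\blacksquare$

### C. The hidden poles are excited

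Write $S_i(f)=\|f\|_{\ell_i/2}$, which is nondecreasing in $i$. For each epoch, define a filter used only in the analysis:
$$W_a=\Big(\frac{1+e^{-i\psi_a}\zeta^{n_a}}2\Big)^{A\omega^5}.$$
In the unit disk $|W_a|\le1$, and outside $\Omega_a$ we have $|W_a|\le e^{-A\omega^3/8}$.

Say that a record *reaches* scale $j$ if it includes sample $\ell_j$. Until the first such sample is observed, the entire interaction depends on $P$ only through $P_{<\ell_j}$. We define two kinds of losses.

**Pole losses.** For $j$ active in epoch $a$, take the first record that reaches $j$. Let $\lambda_j$ be the loss of $(W_au^\circ)_{<\ell_j}$ on $\mathcal Z_j$. This polynomial is independent of $\phi_j$, so Lemma 5 gives $\mathbb E\lambda_j\le11A$.

**Window losses.** For epoch $a$, take the first record that reaches $a+\Lambda$. Put
$$U=(u^\circ)_{<\ell_{a+\Lambda}/2},\qquad\sigma=e^{-1/(n_a\omega^5)}.$$
By (2),
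$$\|U\|_{[\sigma]}\ge\|U\|_{[\sigma e^{-1/n_a}]}\ge e^{-A}S_a(U). \tag{17}$$
If
$$\|U\|_{[\sigma]}<2e^{A\Lambda}S_a(U), \tag{18}$$
let $\lambda'_a$ be the loss of $U$ on the polygon $\{\zeta^{n_a}=\sigma^{n_a}e^{i\psi_a}\}$. Otherwise put $\lambda'_a=0$. Since $U$ is independent of $\psi_a$, Lemma 5 and (17) give $\mathbb E\lambda'_a\le22A\Lambda$.

A loss is set to zero if no record reaches the relevant scale. Call an epoch *good* if its window loss and its pole losses sum to at most $4000A\Lambda$. By Markov's inequality, each epoch fails to be good with probability at most $33/4000$.

Apply Lemma 4 to the sign of $b_{j_*}$, noting that $\sigma_{j_*}<1/\rho$ by (14). It shows that, with probability at least $1/6$, the cost is at most $E$ and some record reaches $j_*$. The following three statements fail with probabilities at most $0.09$, $0.01$ and $0.01$, respectively:

- At most $H/10$ epochs are not good.
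- In every record, $|u^\circ_0|\ge1/\gamma$.
- The unscaled noise in the first $\ell_{j_*}$ samples of the $R$ records has total energy at most $200R\ell_{j_*}$.

The second uses the density bound on $w_0$, and the other two use Markov's inequality. Since $0.11<1/6$, we may fix an outcome for which all of these events occur. The rest of the argument is deterministic.

### D. Growth along a record

We may assume $E\le e^{A\omega}$, since otherwise Theorem 2 follows from (12).

Fix a record. Truncate $x-\xi$ at the end of the record or after $\ell_{j_*}$ samples, whichever comes first, and apply the closed loop (13). Let $u^*$ be the input component of the result. By causality, $u^*$ agrees with $u^\circ$ before the truncation time. By (13), it vanishes at every zero of $M$.

We have $\ell_{j_*}\le AT$ and $\rho^{\ell_{j_*}}\le e^A$. So the Cauchy–Schwarz inequality bounds $\|u^*\|_\infty$, and also $\|U\|_\infty$ for each $U$ above, by
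$$B=T\gamma^3\sqrt E\le e^{2A\omega}.$$
Moreover, $S_i(u^*)\ge|u_0^\circ|\ge1/\gamma$ for all $i$.

Say that the record *owns* an epoch if it is the first record to reach each active scale of that epoch.

**Lemma 7.** *If the record owns a good epoch $a$, then there is an $i\ge a+2\Lambda$ with*
$$S_i(u^*)\ge e^{A(i-a)/2}S_a(u^*).$$

*Proof.* Put $\mu=e^{-A\omega^2}$ and $f=W_au^*$. Let $U$ and $\sigma$ be as in (17). By (14) and the size of $\omega$,
$$2\sigma^{\ell_{a+\Lambda}/2}B\le\mu,\qquad e^{-A\omega^3/8}B\le\mu,\qquad\mu\le\frac{e^{-4003A\Lambda}}{g\gamma}. \tag{19}$$

If (18) fails, then (2) gives
$$S_{a+\Lambda}(u^*)\ge\|U\|_{[\sigma]}-\mu\ge e^{A\Lambda}S_a(u^*),$$
and $i=a+2\Lambda$ works.

Now suppose (18) holds. On the polygon that defines $\lambda'_a$, we have $|W_a|\ge e^{-A}$. Applying (2) to $W_aU$, and using (17) and (19), gives
$$S_{a+\Lambda}(f)\ge e^{-2A-\lambda'_a}S_a(u^*)-\mu\ge e^{-3A-\lambda'_a}S_a(u^*)\ge g\mu. \tag{20}$$

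Let $j$ be an active scale of the epoch. Then $|f|\le\mu$ on all of $\mathcal Z_j$. Indeed, $u^*$ vanishes at the vertices inside $\Omega_a$, and $W_a$ is small at the others. On the other hand, (2) and the definition of $\lambda_j$ give a vertex $p\in\mathcal Z_j$ with
$$|f_{<\ell_j}(p)|\ge e^{-\lambda_j}g^{-1/2}S_j(f).$$

The later samples of $f$ must cancel this value. Let $f_i$ be an extension of $f$ from horizon $\ell_i/2$. In the open unit disk,
$$f-f_{<\ell_j}=(f_{j+1}-f_{<\ell_j})+\sum_{i\ge j+2}(f_i-f_{i-1}).$$
The first term is divisible by $\zeta^{\ell_j}$. Its norm is at most $C(\log\ell_j)S_{j+1}(f)$, by the standard bound on partial sums. The term with index $i\ge j+2$ has norm at most $2S_i(f)$. It is divisible by $\zeta^{(i-j)\ell_j}$, because $\ell_{i-1}/2\ge(i-j)\ell_j$.

Evaluate at $p$, where $|p|^{\ell_j}=1/g$. By (20), $\mu\le S_{j+1}(f)/g$, and by (14), $\log\ell_j\le g^{1/8}$. We obtain
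$$e^{-\lambda_j}g^{-1/2}S_j(f)\le\tfrac12g^{1/4}\sum_{i>j}g^{-(i-j)}S_i(f).$$
For some $i>j$, the $i$th term is at least $2^{-(i-j)}$ times the sum. For that $i$,
$$S_i(f)\ge e^{-\lambda_j}g^{(i-j)/4}S_j(f). \tag{21}$$

Start at $j=a+\Lambda$ and iterate (21) until the index satisfies $i\ge a+2\Lambda$. Each pole loss is used at most once. Since $\|W_a\|_\infty\le1$ and the epoch is good, (20) gives
$$S_i(u^*)\ge S_i(f)\ge\exp\big(25000A(i-a-\Lambda)-4003A\Lambda\big)S_a(u^*).$$
The claim follows because $i-a-\Lambda\ge\max\{\Lambda,(i-a)/2\}$. $\blacksquare$

*Proof of Theorem 2.* The epochs owned by one record are consecutive. Pass through them in order, tracking $\log S_a(u^*)$.

At an epoch that is not good, move to the next one; the tracked quantity does not decrease. At a good epoch, apply Lemma 7 and round $i$ up to the next index congruent to $1$ modulo $2\Lambda$. This passes at most $(i-a)/\Lambda$ epochs, so it gains at least $A\Lambda/2$ per epoch passed. The tracked quantity lies between $-\log\gamma$ and $\log B$. Hence
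$$\log(\gamma B)\ge\tfrac12A\Lambda\cdot\#\{\text{good epochs owned by the record}\}.$$

Some record reaches $j_*$. So an epoch has no owner only if a record ends between its first and last active delays, which happens for at most $R\le H/2$ epochs. At least $2H/5$ epochs are therefore good and owned. Summing over the records and using (14),
$$R\log\big(T\gamma^4\sqrt E\big)\ge\tfrac15A\Lambda H\ge c\log\gamma\,\log T.$$
By (12), $\log(T\gamma^4)\le C\log E$. Thus $\log E\ge c\log T\log\gamma/R$, and combining this with (12) proves the theorem. $\blacksquare$

### E. The optimal tradeoff

**Corollary 1.** *Fix $n_y$ and $n_u$, and let $(C_0\log2T)^{C_0}\le\gamma\le e^T$. Let the noise entries be either arbitrary in $[-1,1]$ or independent standard Gaussian. Consider either of two tasks:*

- *return an internally stabilizing LTI controller;*
- *return a model within gap $1/(4\gamma)$ of the plant.*

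*Let $E^*$ be the infimum of the costs within which some learner with $R$ records completes the task with probability at least $2/3$, for every $P\in\mathcal P(T,\gamma)$. Then*
$$\log E^*\asymp\log T+\log\gamma+\frac{\log T\,\log\gamma}{R},$$
*with constants depending only on $d$. In particular, in this range $E^*=(T\gamma)^{O(1)}$ if and only if $R=\Omega(\log\min\{T,\gamma\})$.*

*Proof.* For the upper bound, apply Theorem 1 with $\varepsilon=1/(4\gamma)$. Here $m=O(d\log T)$ because $\gamma\le e^T$. Under Gaussian noise, all entries in the at most $2dL$ samples are bounded by $C\sqrt{\log(dL)}$ with probability at least $2/3$. Scaling the signals by this factor multiplies the cost by at most $O(\log(dL))$.

For the first task, the lower bound is Theorem 2. For the second, suppose $\delta(P,\hat P)\le1/(4\gamma)$. By gap robustness, $\hat P$ has a controller with margin at least $3/(4\gamma)$, and every such controller stabilizes $P$. So a learner for the second task also solves the first at the same cost. $\blacksquare$

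## V. Conclusions

For LTI plants with known bounds on an achievable gain and time constant, the loss of internal stability described in [1] can be avoided using only finite time domain data. No prestabilizing controller, minimum phase property or order bound is needed. Logarithmically many records give polynomial cost. In the range of Corollary 1, asymptotically fewer records force superpolynomial cost, and randomization changes the exponent by at most a constant factor.

Three questions remain open:

- Our constants in the exponents are large, so the learner establishes a complexity bound and is not yet a practical design.
- The upper bound has a factor $d$ in the exponent that our lower bound does not match. We also have no matching lower bound when $\gamma$ is below a power of $\log T$.
- Horizon doubling uses both linearity and time invariance. It does not settle the nonlinear part of the question raised in [1].

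## Appendix: Background Material

**Carathéodory–Fejér theorem** [15]. Given the first $\ell$ coefficients of a matrix series, the least $\mathcal H_\infty$ norm of a series with those coefficients is attained, and it equals the norm of their block Toeplitz matrix. For real data, averaging $\bar F(\zeta)$ with $\overline{\bar F(\bar\zeta)}$ gives a real extension.

**Proof of (2).** The Toeplitz matrices of $F(\zeta)$ and $F(\sigma\zeta)$ are similar through $\operatorname{diag}(\sigma^tI)_{t<\ell}$, whose condition number is at most $\sigma^{-\ell}$. This gives the left inequality. For the right one, use (1) to write $F=\bar F+\zeta^\ell G$ with $\|G\|_\infty\le2\|F\|_\infty$.

**Partial sums.** For $\ell\ge2$ we have $\|f_{<\ell}\|_\infty\le C(\log\ell)\|f\|_\infty$, by the $L^1$ bound on the Dirichlet kernel.

**Corona theorem** (Carleson; see [16, Ch. VIII]). Let $\|f_1\|_\infty,\|f_2\|_\infty\le1$, and suppose $\max\{|f_1|,|f_2|\}\ge\tau>0$ throughout the disk. Then $g_1f_1+g_2f_2=1$ for some $g_1,g_2$ with $\|g_i\|_\infty\le C\tau^{-C}$. For real $f_i$, the same averaging makes the $g_i$ real.

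**Gap robustness** [11], [17]. Suppose $K$ stabilizes $P$ with margin $b$, and $\delta(P,\hat P)<b$. Then $K$ stabilizes $\hat P$ with margin at least $b-\delta(P,\hat P)$.
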